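# Amplified Shuffling SARAH: One Shuffle Matches Sampling with Replacement under a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose Amplified Shuffling SARAH, which pairs a very large weight on the SARAH gradient difference with a very small step. For finite sums of possibly non-convex functions with Lipschitz Hessians, it attains the accelerated complexities of sampling with replacement up to logarithmic factors, even if the data are shuffled only once. The leading terms are $n^{3/4}\varepsilon^{-7/4}$ for an approximate local minimum and $(n+n^{3/4}\sqrt\kappa)\log(1/\varepsilon)$ for a strongly convex average. The method uses only gradients, sequential passes and $O(d)$ memory. The analysis combines a dimension-free moment inequality for randomly permuted matrix products with a rounding step that makes the outer iterates independent of the permutation. On quadratics, matching lower bounds separate the three standard shuffling schemes.

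## 1 Introduction

We consider the problem

$$\min_{w\in\mathbb R^d}\Big\{P(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},\tag{1}$$

where the $f_i$ are smooth and need not be convex. The total complexity of a method is the number of component gradients it evaluates. We write $L$ for the smoothness constant, $\rho$ for the Lipschitz constant of $\nabla^2P$, and $\Delta$ for a bound on the initial gap. If $P$ is $\mu$-strongly convex, we set $\kappa=L/\mu$.

**Variance Reduction.** With independent sampling, the SARAH estimator [21] finds a point with $\|\nabla P(w)\|\le\varepsilon$ in $O(n+\sqrt nL\Delta/\varepsilon^2)$ evaluations [10], which is optimal [22]. With Lipschitz Hessians, an approximate local minimum costs [1, 5]

$$\tilde O\big(n\rho^{1/2}\Delta\,\varepsilon^{-3/2}+n^{3/4}L^{1/2}\rho^{1/4}\Delta\,\varepsilon^{-7/4}\big).\tag{2}$$

A strongly convex average of non-convex components can be minimized in $O((n+n^{3/4}\sqrt\kappa)\log(1/\varepsilon))$ evaluations [4]. Lower bounds for these two settings are studied in [27] and [26].

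**Shuffling-Based Methods.** A shuffling method works in epochs. Each epoch visits the components in the order of a permutation, and a component can be evaluated only during its visit. There are three standard schemes.

1. **Cyclic.** A prescribed permutation is used in every epoch.
2. **Shuffle-Once (SO).** One uniformly random permutation is used in every epoch.
3. **Random Reshuffling (RR).** Each epoch uses an independent uniformly random permutation.

**Variance Reduction with Shuffling.** For non-convex components, the analyses of shuffled SVRG and SARAH in [16, 17, 20] reach the complexity of gradient descent. Nguyen, Tran and Nguyen [20] obtain it with Adjusted Shuffling SARAH, which multiplies the $t$-th gradient difference of an epoch of length $m$ by $(m+1)/(m+1-t)$. They close by asking whether shuffling can reach the rates of uniform sampling.

**The Dependence Bottleneck.** The current iterate depends on which components have been visited, so the remaining components can be unrepresentative at that iterate. Under SO, every iterate after the first epoch depends on the whole permutation. We take from [20] the idea that the weight and the step size are separate parameters, and ask:

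*Can the weight remove this dependence, so that even one shuffle is as good as independent sampling?*

**Our Contributions.**

- **Algorithm Design.** With a large weight and a small step, an epoch acts as a permuted product of fixed matrices and solves a regularized Newton system. We accelerate this solver and round its output to a random grid.
- **Theoretical Analysis.** One permutation suffices for a whole adaptive sequence of Newton systems (Theorem 3.8). This gives the strongly convex rate of uniform sampling, up to an additive start-up cost (Theorem 3.9), and the rate (2) (Theorem 3.10). Both hold under SO and RR.
- **Comparison of the Schemes.** On ill-conditioned quadratics, the optimal cost per digit is $n^{3/4}\sqrt\kappa$ under RR and $n\sqrt\kappa$ under Cyclic. Under SO it is $n^{3/4}(\log d)^{1/4}\sqrt\kappa$, in the range specified in Section 4.

These results need Lipschitz Hessians, which [20] does not assume. We do not settle the question of [20] without that assumption.

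**Table 1.** Leading terms of the total complexity for small $\varepsilon$, with non-convex components. Logarithms are omitted, as are $L,\rho,\Delta$ in the non-convex column. A star marks bounds that use Lipschitz Hessians.

| Algorithm | Strongly convex | Non-convex | Sampling |
|---|---|---|---|
| Shuffling SVRG/SARAH [17, 20] | $n\kappa$ | $n\varepsilon^{-2}$ | Cyclic/SO/RR |
| Accelerated full gradient [19, 9] | $n\sqrt\kappa$ | $n\varepsilon^{-7/4}$ ★ | Cyclic/SO/RR |
| Accelerated variance reduction [4, 1, 5] | $n+n^{3/4}\sqrt\kappa$ | $n^{3/4}\varepsilon^{-7/4}$ ★ | With replacement |
| **This paper** | $n+n^{3/4}\sqrt\kappa$ ★ | $n^{3/4}\varepsilon^{-7/4}$ ★ | **SO/RR** |

**Related Work.** The closest precedent is due to Shamir [25], who used matrix concentration to analyze SVRG without replacement on least squares. Beznosikov and Takáč [7] study shuffled SARAH under Hessian similarity. Liu [15] compares plain RR with SGD for convex problems.

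Several of our tools are borrowed. The limiting form of our epoch is the recursion of LiSSA [2], and gradient differences replace Hessian-vector products in [5]. Our outer loops follow accelerated proximal methods [14, 18], shift-and-invert [11] and negative-curvature methods [1, 9]. Random rounding in order to reuse a random seed is due to Saks and Zhou [24]; see also [13]. Products of independent matrices are treated in [12]. Our inequality for permuted products uses the partition techniques of Pisier [23] and Buchholz [8]; Albar, Junge and Zhao [3] applied such techniques to averages without replacement.

## 2 Amplified Shuffling SARAH

Fix an *anchor* $w$, a shift $\sigma\ge0$ and an even integer $q\ge2$. Let $H=\nabla^2P(w)$ and $A=H+\sigma I$. With the constants $L,L_{\max},\bar\rho$ of Section 3, define

$$\gamma=\frac{10^{-5}}{L\sqrt{nq}+L_{\max}q+\sigma},\qquad \tau=\frac7{\gamma n},\qquad W=1+\frac{n^4\bar\rho}{L^2},\qquad \eta=\frac\gamma W.\tag{3}$$

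> **Algorithm 1** $\mathrm{Epoch}(r)$, with permutation $\pi$
>
> 1. If $r=0$, return $0$. Otherwise set $w_0=w$ and $v_0=r/\|r\|$.
> 2. For $t=1,\dots,n$:
>    - $w_t=w_{t-1}-\eta v_{t-1}$
>    - $v_t=W\big(\nabla f_{\pi_t}(w_t)-\nabla f_{\pi_t}(w_{t-1})\big)+\big(1-\gamma(\sigma+\tau)\big)v_{t-1}$
> 3. Return $W\|r\|(w_0-w_n)$.

The vector $v_t$ evolves with the effective step $\gamma=W\eta$, which scales like the step of SARAH with replacement. The points $w_t$ hardly move. Each component is therefore seen only through its Hessian at the anchor, and the output approximates $(A+\tau I)^{-1}r$.

To solve $Ax=b$ when $A\succeq\mu I$, we add momentum. Set $\bar\mu=\min\{\mu,\tau\}$, $a=\sqrt{\bar\mu/\tau}$ and $\beta=1/(1+a)$.

> **Algorithm 2** Accelerated solver, with $K$ iterations and tolerance $\zeta$
>
> 1. Set $x_0=u_0=s_{-1}=0$ and $\tilde g_0=\tilde g_{-1}=-b$.
> 2. For $k=0,\dots,K-1$:
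>    - $r_k=\beta\tau(u_k-s_{k-1})-(1+\beta)\tilde g_k+\beta\tilde g_{k-1}$
>    - $s_k=\beta s_{k-1}+\mathrm{Epoch}(r_k)$ and $x_{k+1}=x_k+s_k$
>    - Compute $\tilde g_{k+1}$ within distance $\zeta$ of $Ax_{k+1}-b$
>    - $u_{k+1}=\beta u_k-\tilde g_{k+1}/\tau$
> 3. Return $x_K$.

Computing $\tilde g_{k+1}$ takes one pass in any order, because $(\nabla P(w+hx)-\nabla P(w))/h$ is within $\rho h\|x\|^2/2$ of $Hx$. Each iteration thus costs at most $4n$ gradients.

The last ingredient is rounding. A *call* is a tuple $(w,\sigma,\mu,b,\nu)$ with $0\le\sigma\le2\mu$ and $0<\nu\le1/2$. It is *valid* if $A\succeq\mu I$. If $b=0$, its answer is $0$. Otherwise we draw a fresh, uniformly shifted cubic grid of spacing $\ell=\nu\|b\|/(\mu\sqrt d)$ and define two answers.

- The *actual answer* is the grid point nearest to the output $x_K$ of Algorithm 2.
- The *ideal answer* is the grid point $\hat x$ nearest to $A^{-1}b$.

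The ideal answer involves no permutation, and it satisfies

$$\|\hat x-A^{-1}b\|\le\nu\|b\|/\mu.\tag{4}$$

## 3 Theoretical Analysis for Amplified Shuffling SARAH

We work in exact arithmetic with $n\ge14$ and known problem constants. The starting point has gap $P-P_*\le\Delta$, where $P_*=\inf P$.

**Assumption 3.1 (Mean-squared smoothness).** For all $w,w'$,
$$\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla f_i(w')\|^2\le L^2\|w-w'\|^2.$$

This holds if every $f_i$ is $L$-smooth. We write $L_{\max}$ for a common smoothness constant of the $f_i$. The choice $L_{\max}=\sqrt nL$ is always available.

**Assumption 3.2 (Lipschitz Hessians).** The Hessian of $P$ is $\rho$-Lipschitz, and the Hessian of each $f_i$ is $\bar\rho$-Lipschitz.

The constant $\bar\rho$ enters only the weight $W$ and appears in no complexity bound.

**Assumption 3.3 (Strong convexity).** The average $P$ is $\mu$-strongly convex.

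Assumptions 3.1 and 3.2 are in force throughout. Assumption 3.3 is used only where stated.

### 3.1 Analysis of the solver

The proofs of the four lemmas below are in the Appendix.

**Lemma 3.4 (Permuted products).** Let $q\ge2$ be even and $0<\theta\le1$. Let $M,D_1,\dots,D_n$ be real square matrices with $\|M\|\le1$, $\sum_iD_i=0$, and
$$\Big\|\sum_iD_i^\top D_i\Big\|,\ \Big\|\sum_iD_iD_i^\top\Big\|\le\frac{\theta^2}{64q},\qquad \max_i\|D_i\|\le\frac\theta{8q}.$$
For a uniformly random permutation $\pi$ and $m\le n$, let $Z=(M+D_{\pi_m})\cdots(M+D_{\pi_1})-M^m$. Then
$$\big\|\mathbb E\,(Z^\top Z)^{q/2}\big\|\le\theta^q.$$

**Lemma 3.5 (One epoch).** Suppose $A\succeq0$, and let $\xi(r)=r-(A+\tau I)\,\mathrm{Epoch}(r)$.

1. For all but a fraction $4de^{-q}$ of the permutations, $\|\xi(r)\|\le\|r\|/100$ holds for every $r$ simultaneously. We call these permutations *good* for $(w,\sigma,q)$.
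2. If the $f_i$ are quadratic and $q=2$, then $\mathbb E\|\xi(r)\|^2\le10^{-4}\|r\|^2$ for each fixed $r$.

**Lemma 3.6 (Energy decrease).** Let $Q$ be differentiable and $a^2\lambda$-strongly convex, where $0<a\le1$ and $\lambda>0$, with minimum value $0$ at $x_*$. Let $\beta=1/(1+a)$. Suppose
$$x_{k+1}=x_k+s_k,\qquad u_{k+1}=\beta u_k-\big(\nabla Q(x_{k+1})+\zeta_{k+1}\big)/\lambda.$$
Define $e_k=\lambda(u_{k+1}-s_k)$ and
$$E_k=2(1+a)Q(x_k)+\tfrac\lambda2\|u_k\|^2+\tfrac\lambda2\|u_k+a(x_k-x_*)\|^2.$$
Then $E_0\le5Q(x_0)$ if $u_0=0$, and
$$\Big(1+\frac a4\Big)E_{k+1}+\frac{\|\nabla Q(x_{k+1})\|^2}{4\lambda}\le E_k+\frac{22\|e_k\|^2}\lambda+\frac{40\|\zeta_{k+1}\|^2}{a\lambda}.$$

**Lemma 3.7 (Accelerated solver).** Let $A\succeq\mu I$, $x_*=A^{-1}b$ and $Q(x)=\frac12\langle x-x_*,A(x-x_*)\rangle$. If Algorithm 2 uses only good permutations, then
$$Q(x_K)\le\Big(1+\frac a4\Big)^{-K}\Big(3Q(0)+\frac{\|b\|^2}\tau\Big)+\frac{1600\,\zeta^2}{\bar\mu}.$$
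For quadratic components under RR with $q=2$, the same bound holds for $\mathbb E\,Q(x_K)$.

Lemma 3.5 applies to an anchor chosen independently of the permutation. The next theorem shows that rounding preserves this independence along an entire run. The *ideal run* of a procedure is its run with all calls answered ideally.

**Theorem 3.8 (One shuffle suffices).** Consider a procedure that uses only full gradients of $P$, its own randomness, and at most $N$ calls. Let $0<\delta<1$. The calls can be implemented, under SO or RR, so that the following holds with probability at least $1-\delta$: the actual run equals the ideal run until the latter ends or makes an invalid call. Each call costs
$$O\Big(\big(n+n^{3/4}\sqrt{\mathcal L\,L/\mu}\big)\mathcal L\Big)\ \text{ gradients},\qquad \mathcal L=\log\frac{ndN(2+L/\mu)}{\nu\delta}.$$

*Proof.* Take $L_{\max}=\sqrt nL$ in (3). Then $\tau=O(qL/\sqrt n+\mu/n)$, so
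$$1/a=O\big(1+n^{-1/4}\sqrt{qL/\mu}\big).$$
A valid call has $\mu\le L+\sigma\le n\tau$ and $Q(0)\le\|b\|^2/(2\mu)$. On good permutations, Lemma 3.7 therefore gives
$$\|x_K-A^{-1}b\|^2=O\Big(\frac n{\mu^2}\big((1+a/4)^{-K}\|b\|^2+\zeta^2\big)\Big).$$
With $K=O(\mathcal L/a)$ and $\zeta$ small enough, we obtain
$$\|x_K-A^{-1}b\|\le\frac{\delta\ell}{2N\sqrt d}.\tag{5}$$
Since $\log K=O(\mathcal L+\log q)$, some even $q=O(\mathcal L)$ satisfies $4dKe^{-q}\le\delta/(2N)$. These choices give the stated cost.

Now consider the $j$-th call of the ideal run, and suppose the first $j$ calls are valid. This call is determined by the procedure's randomness and the first $j-1$ grids. It is thus independent of the permutations, where under RR we assign separate permutations to each call in advance. Apply Algorithm 2 to it. By Lemma 3.5, the probability of using a permutation that is not good is at most $\delta/(2N)$.

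The shift of the $j$-th grid is drawn independently of both $x_K$ and $A^{-1}b$. The two vectors round differently with conditional probability at most $\|x_K-A^{-1}b\|_1/\ell$. Under (5), this is at most $\delta/(2N)$.

By a union bound, with probability at least $1-\delta$ the actual answer equals the ideal answer on all these calls. Full gradients do not depend on the order of summation. Induction on $j$ now shows that the two runs coincide. ∎

It remains to analyze ideal runs, for which we need only (4).

### 3.2 Convergence analysis in the strongly convex setting

**Theorem 3.9 (Strongly convex).** Suppose Assumption 3.3 holds and $\varepsilon\le\Delta/2$. Under SO or RR, a point with $P(w)-P_*\le\varepsilon$ can be found with probability at least $1-\delta$, memory $O(d)$, and total complexity
$$\tilde O\Big(\big(n+n^{3/4}\sqrt\kappa\big)\log\frac\Delta\varepsilon+n\Big(\frac{\rho^2\Delta}{\mu^3}\Big)^{1/6}\Big).$$
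Here $\tilde O$ hides factors polylogarithmic in $n$, $d$, $\kappa$, $1/\delta$, $2+\rho^2\Delta/\mu^3$ and $\log(\Delta/\varepsilon)$.

*Proof.* We describe a stage that starts at $x_0$ with gap at most $\Delta'$ and halves this bound. Set
$$\lambda=\max\{\mu,\ L/\sqrt n,\ 15(\rho^2\Delta')^{1/3}\},\qquad a=\sqrt{\mu/\lambda}.$$
Run the recursion of Lemma 3.6 with $Q=P-P_*$, $u_0=0$ and $\zeta_k=0$. We choose $s_k$ close to
$$s^*=\arg\min_s\Big\{P(x_k+s)+\frac\lambda2\|s-\beta u_k\|^2\Big\}.$$
The vector $-e_k$ is the gradient of this subproblem at $s_k$, so $\|e_k\|\le(L+\lambda)\|s_k-s^*\|$. We will ensure
$$22\|e_k\|^2/\lambda\le a\Delta'/16.\tag{6}$$
Lemma 3.6 then gives $E_k\le\frac14\Delta'+\frac{19}4(1+a/4)^{-k}\Delta'$. Thus $E_k\le5\Delta'$ throughout. After $\lceil10/a\rceil$ steps we have $E_k\le\Delta'$, and hence $Q(x_k)\le\Delta'/2$.

To achieve (6), assume inductively that $E_k\le5\Delta'$. Comparing $s^*$ with $s=0$ gives $\frac\lambda2\|s^*-\beta u_k\|^2\le E_k$. Also $\frac\lambda2\|u_k\|^2\le E_k$. Hence $\|s^*\|\le R:=7\sqrt{\Delta'/\lambda}$.

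Starting from $s=0$, repeatedly subtract from $s$ the answer to the valid call $(x_k,\lambda,\lambda,b,\nu)$, where
$$b=\nabla P(x_k+s)+\lambda(s-\beta u_k),\qquad \nu=\frac\lambda{4(L+\lambda)}.$$
While $\|s-s^*\|\le R$, we have $b=(\bar H+\lambda I)(s-s^*)$ for an averaged Hessian $\bar H$ with $\|\bar H-\nabla^2P(x_k)\|\le2\rho R$. By (4), each update multiplies $\|s-s^*\|$ by at most
$$\frac{2\rho R}\lambda+\frac{\nu(L+\lambda)}\lambda\le\frac12.$$
So $O(\log((2+L/\lambda)/a))$ calls yield (6).

Since $\lambda\ge L/\sqrt n$, each call costs $\tilde O(n)$ by Theorem 3.8. A stage therefore costs
$$\tilde O(n/a)=\tilde O\big(n+n^{3/4}\sqrt\kappa+n(\rho^2\Delta'/\mu^3)^{1/6}\big).$$
Sum over $\Delta'=\Delta,\Delta/2,\dots$. The last term forms a geometric series. ∎

### 3.3 Convergence analysis in the non-convex setting

**Theorem 3.10 (Non-convex).** Let $0<\varepsilon\le\min\{L^2/\rho,\ \rho^{1/3}\Delta^{2/3}\}$. Under SO or RR, a point with
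$$\|\nabla P(w)\|\le\varepsilon,\qquad \nabla^2P(w)\succeq-\sqrt{\rho\varepsilon}\,I$$
can be found with probability at least $1-\delta$, memory $O(d)$, and total complexity
$$\tilde O\big(n\rho^{1/2}\Delta\,\varepsilon^{-3/2}+n^{3/4}L^{1/2}\rho^{1/4}\Delta\,\varepsilon^{-7/4}\big).$$
Here $\tilde O$ hides factors polylogarithmic in $n$, $d$, $1/\delta$, $L^2/(\rho\varepsilon)$ and $L\Delta/\varepsilon^2$.

*Proof.* Let $\lambda=\sqrt{\rho\varepsilon/5}$ and $D=10^{-4}\lambda^3/\rho^2$. An outer iteration at $w$, with $g=\nabla P(w)$ and $H=\nabla^2P(w)$, has three steps. The parameters $J$ and $\nu$ are fixed below.

1. For $h=L,L/2,L/4,\dots$ while $h>\lambda$, run the following test.
   - Draw $y_0$ uniformly from the unit sphere.
   - For $j<J$, let $y_{j+1}$ be $h$ times the answer to $(w,2h,h,y_j,\nu)$.
   - Put $u=y_J/\|y_J\|$ (or $u=y_0$ if $y_J=0$) and $t=h/(16\rho)$.
   - If $\langle\nabla P(w+tu)-g,u\rangle\le-ht/8$, move to $w\pm tu$, with the sign chosen so that $\pm\langle g,u\rangle\le0$, and start the next outer iteration.
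2. If $\|g\|\le\varepsilon$, return $w$.
3. Project the answer to $(w,2\lambda,\lambda,-g,\nu)$ onto the ball of radius $\lambda/\rho$, and add it to $w$.

*Progress in Step 1.* The tested inner product, divided by $t$, is within $\rho t/2=h/32$ of $u^\top Hu$. If the test succeeds, then $u^\top Hu\le-3h/32$. The move decreases $P$ by at least
$$\frac{3ht^2}{64}-\frac{\rho t^3}6\ge\frac{ht^2}{32}\ge D.$$

*Validity of the calls.* At $h=L$ we have $H\succeq-hI$. Suppose this holds at level $h$, so that the calls at this level are valid. We show that if $H$ has an eigenvalue below $-h/2$, then the test succeeds with probability at least $1-\delta'$.

The matrix $T=h(H+2hI)^{-1}$ has norm at most $1$. On a bottom eigenvector of $H$, its eigenvalue is at least $2/3$. On the span $V$ of the eigenvectors of $H$ with eigenvalue above $-h/4$, its norm is at most $4/7$. With probability at least $1-\delta'$, the component of $y_0$ along the bottom eigenvector has size at least $\delta'/\sqrt d$.

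Take $\nu\le(4/7)^J/(2J)$. By (4),
$$\|y_J-T^Jy_0\|\le(1+\nu)^J-1\le(4/7)^J.$$
So $\|y_J\|\ge(2/3)^J\delta'/\sqrt d-(4/7)^J$, and the projection of $y_J$ onto $V$ has norm at most $2(4/7)^J$. For a suitable $J=O(\log(dL/(\lambda\delta')))$, the projection of $u$ onto $V$ has squared norm at most $h/(100L)$. Then $u^\top Hu\le-h/5$, and the test succeeds.

Thus, outside an event of probability $\delta'$ per level, a failed test certifies $H\succeq-(h/2)I$. All calls are then valid, and $H\succeq-\lambda I$ in Steps 2 and 3. In particular, any returned point has the required properties.

*Progress in Step 3.* Let $A=H+2\lambda I\succeq\lambda I$ and $s^*=-A^{-1}g$. Write the projection of $s^*$ as $\bar s=cs^*$ with $0<c\le1$. Taylor's inequality gives
$$P(w+\bar s)-P(w)\le-\Big(c-\frac{c^2}2\Big)\langle s^*,As^*\rangle-\lambda\|\bar s\|^2+\frac\rho6\|\bar s\|^3\le-\lambda\|\bar s\|^2.$$
If $\|s^*\|\ge\lambda/\rho$, the decrease is at least $10^4D$. Otherwise we call the step *short*, and
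$$\|\nabla P(w+\bar s)\|\le2\lambda\|s^*\|+\frac\rho2\|s^*\|^2\le\frac\varepsilon2.$$

By (4), the step actually taken is within $\nu\|g\|/\lambda$ of $\bar s$. While the gap is at most $2\Delta$, we have $\|g\|\le2\sqrt{L\Delta}$. We can therefore choose $\nu$, inverse polynomial in $L/\lambda$ and $L\Delta/\varepsilon^2$, so that this error changes $P$ by at most $D/2$ and $\nabla P$ by at most $\varepsilon/2$.

*Counting.* Every move other than a short step decreases $P$ by at least $D$. A short step increases $P$ by at most $D/2$ and leaves $\|\nabla P\|\le\varepsilon$. It is therefore followed by termination or by a move in Step 1. Hence the gap stays below $2\Delta$, and the number of outer iterations is $O(\Delta/D)=O(\rho^{1/2}\Delta\varepsilon^{-3/2})$.

Stop the procedure after this many iterations. Choose $\delta'$ so that the failure probabilities of all levels sum to at most $\delta/2$. Each iteration makes $\tilde O(1)$ calls, each with parameter $\mu\ge\lambda$. By Theorem 3.8 with failure probability $\delta/2$, an iteration costs $\tilde O(n+n^{3/4}\sqrt{L/\lambda})$. Multiplying the two bounds proves the theorem. ∎

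**Corollary 3.11.** If in addition $\varepsilon\le L^2/(\rho n)$, the total complexity is
$$\tilde O\Big(\frac{\sqrt nL\Delta}{\varepsilon^2}\Big(\frac{n\rho\varepsilon}{L^2}\Big)^{1/4}\Big).$$

*Proof.* The two terms in Theorem 3.10 equal $\sqrt nL\Delta/\varepsilon^2$ times $(n\rho\varepsilon/L^2)^{1/2}$ and $(n\rho\varepsilon/L^2)^{1/4}$, respectively. ∎

In this range, up to logarithms, one shuffle matches or beats the bound for SARAH with replacement. It also improves the accelerated full-gradient bound [9] by a factor $n^{1/4}$.

## 4 Comparison of the Three Shuffling Schemes

For quadratic components the Hessians do not depend on the anchor, so no rounding is needed.

**Theorem 4.1 (Quadratics: upper bounds).** Let the $f_i$ be quadratic, let Assumption 3.3 hold, and let $\varepsilon\le\Delta$.

1. Under RR, Algorithm 2 reaches expected gap $\varepsilon$ with total complexity $O\big((n+n^{3/4}\sqrt\kappa)\log(n\Delta/\varepsilon)\big)$, in every dimension.
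2. Under SO, let $q$ be the least even integer that is at least $\log(4d/\delta)$. With probability at least $1-\delta$, Algorithm 2 reaches gap $\varepsilon$ with total complexity
$$O\Big(\big(n+n^{3/4}q^{1/4}\sqrt\kappa+\sqrt{nqL_{\max}/\mu}\big)\log\frac{n\Delta}\varepsilon\Big).$$

*Proof.* Use the starting point $w$ as the anchor, with $\sigma=0$, $b=-\nabla P(w)$ and $\zeta=0$. Take $q=2$ under RR. Then $Q(x)=P(w+x)-P_*$ and $\|b\|^2/\tau\le2L\Delta/\tau\le n\Delta$. Apply Lemmas 3.5 and 3.7, and substitute (3) into $n/a\le n+n\sqrt{\tau/\mu}$. ∎

A method is *zero-respecting* if it starts at $0$ and its queries and output are supported on coordinates where some earlier gradient was nonzero. The method of Theorem 4.1 has this property. We allow any number of queries per visit and charge only $n$ per epoch.

The construction below uses Nesterov's chain [19], split into odd and even links as in [6]. We take one copy for every split of $2k$ components, which defeats all fixed orders at once.

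**Theorem 4.2 (Quadratics: lower bounds).** Let $1\le k\le n/2$, $\kappa\ge24\sqrt{n/k}$ and $S\ge1$. There is a quadratic instance of (1) satisfying Assumptions 3.1–3.3, with $d\le4^k(2S+1)$ and $L_{\max}\le L\sqrt{n/k}$, that has the following property. After $S$ epochs in any one fixed order, every zero-respecting method has
$$\frac{P(w)-P_*}{P(0)-P_*}\ge\frac1{4^k\kappa}\exp\Big(-\frac{25\,S\,(n/k)^{1/4}}{\sqrt\kappa}\Big).$$
For $k=1$, this holds even if the order changes between epochs. For a prescribed order, one may take $k=\lfloor n/2\rfloor$, $d=2S+1$ and $L_{\max}\le L$, and omit the factor $4^k$.

*Proof.* Put $m=2S+1$ and $\Lambda=\frac L6\sqrt{k/n}$, so that $\Lambda\ge4\mu$. Let $z\in(0,1)$ solve $(1-z)^2=z\mu/\Lambda$. Then $z\ge\exp(-2\sqrt{\mu/\Lambda})$. With the convention $x_0=1$, define on $\mathbb R^m$
$$F(x)=\frac\Lambda2\Big[\sum_{j=1}^m(x_j-x_{j-1})^2+(1-z)x_m^2\Big]+\frac\mu2\|x\|^2.$$
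Its minimizer is $x_j=z^j$, and its gap at $0$ is $\Lambda z/2$. Call the $m+1$ bracketed terms, with their factor $\Lambda/2$, *links*.

Use one block of variables $x^E$ for each $k$-element set $E\subset[2k]$. Every component contains the term $\frac\mu2\|\cdot\|^2$ on all blocks. In block $E$, a component $i\le2k$ also contains $n/k$ times the odd links if $i\in E$, and $n/k$ times the even links otherwise. Then $P=\sum_EF(x^E)$.

Links of equal parity involve disjoint coordinates, so $L_{\max}\le\mu+2\Lambda n/k$. The mean-squared smoothness constant is at most $\mu+2\sqrt2\Lambda\sqrt{n/k}\le L$. This gives the stated constants.

Fix an order, and let $E$ be the first $k$ members of $[2k]$ in it. In block $E$, each epoch presents all owners of odd links before all owners of even links. A run of owners of one parity reveals at most one new coordinate. So $x^E_m=0$ after $S$ epochs, and the gap is at least $\frac\mu2z^{4S+2}$.

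The initial gap is at most $4^k\Lambda z/2$. The ratio is thus at least $4^{-k}(\mu/\Lambda)z^{5S}$, which gives the claim.

For $k=1$, each epoch has only two runs in any order. For a prescribed order, keep only the block $E$. ∎

Thus, for large $\kappa$ and small $\varepsilon$, the optimal total complexity of zero-respecting methods is $\log(\Delta/\varepsilon)$ times

$$\underbrace{\Theta(n^{3/4}\sqrt\kappa)}_{\text{RR}},\qquad\underbrace{\Theta(n^{3/4}(\log d)^{1/4}\sqrt\kappa)}_{\text{SO}},\qquad\underbrace{\Theta(n\sqrt\kappa)}_{\text{Cyclic}}.$$

The Cyclic rate is attained by accelerated gradient descent [19]. The SO rate is for constant $\delta$ and the class $L_{\max}=O(L\sqrt{n/\log d})$. It follows by taking $k=\Theta(\log d)$ in the range $\log S\lesssim\log d\lesssim\min\{n,\log(\Delta/\varepsilon)\}$, where $S$ is the number of epochs. In particular, the dependence on $d$ under SO cannot be removed for these methods.

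## 5 Conclusion and Future Work

With Lipschitz Hessians, one shuffle gives the accelerated complexities of uniform sampling, up to logarithms and, in the strongly convex case, a start-up cost. The large weight fixes the Hessians that an epoch sees, and rounding keeps later anchors independent of the permutation.

Three limitations remain. For $\varepsilon\gg L^2/(\rho n)$, our non-convex bound exceeds $\sqrt nL\Delta/\varepsilon^2$, the cost of first-order stationarity with replacement. Our bounds depend on $n$, so they concern the Exact Mode of [20] and not its Inexact Mode. Finally, we have run no experiments: the constants are conservative, and the weight amplifies floating-point errors.

## Appendix

**Proof of Lemma 3.4.** *Step 1: a bound for words.* Consider a product of contractions and *letters*, each letter being some $D_i$ or $D_i^\top$. Partition the letters into blocks, give all letters of a block the same index, and sum independently over the index of each block. We claim that the sum has norm at most $\prod_{\mathcal B}(\theta/2)^{|\mathcal B|}\psi(|\mathcal B|)$, where $\mathcal B$ ranges over the blocks and
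$$\psi(1)=0,\qquad \psi(k)=q(4q)^{-k}\quad(k\ge2).$$

If some block is a singleton, the sum vanishes because $\sum_iD_i=0$. Otherwise, tensor the space with one copy of $\mathbb R^{n+1}$ per block, with basis $\mathbf e_0,\dots,\mathbf e_n$. Replace a letter $Y_i$ by the following operator, acting on the copy for its block:

- $\sum_iY_i\otimes\mathbf e_0\mathbf e_i^\top$ if it is the leftmost letter of the block;
- $\sum_iY_i\otimes\mathbf e_i\mathbf e_0^\top$ if it is the rightmost letter;
- $\sum_iY_i\otimes\mathbf e_i\mathbf e_i^\top$ otherwise.

Compressing the new product to $\mathbf e_0\otimes\dots\otimes\mathbf e_0$ recovers the sum. The first two operators have norm at most $\theta/(8\sqrt q)$, and the third has norm at most $\theta/(8q)$. A block of size $k$ therefore contributes $q(\theta/(8q))^k$, as claimed.

*Step 2: removing the distinctness constraint.* Expand each of the $q$ factors of $(Z^\top Z)^{q/2}$. A term is specified by nonempty sets $I_1,\dots,I_q\subset[m]$, the positions at which a letter is chosen instead of $M$. It has at least $q$ letters. Let $I$ be the union of these sets, let $j=|I|$, and let $k_t$ be the number of sets containing $t$.

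The restriction of $\pi$ to $I$ is uniform over the $(n)_j=n(n-1)\cdots(n-j+1)$ injections. For any map $\varphi:I\to[n]$,
$$\mathbf 1[\varphi\text{ is injective}]=\det\big(\mathbf 1[\varphi(t)=\varphi(t')]\big)_{t,t'\in I}=\sum_{\varpi\in\mathrm{Sym}(I)}\mathrm{sgn}(\varpi)\,\mathbf 1[\varphi\circ\varpi=\varphi].$$
The condition $\varphi\circ\varpi=\varphi$ says that $\varphi$ is constant on the cycles of $\varpi$. By Step 1, the expectation of the term has norm at most
$$\frac{(\theta/2)^q}{(n)_j}\sum_{\varpi\in\mathrm{Sym}(I)}\ \prod_{\text{cycles }C\text{ of }\varpi}\psi\Big(\sum_{t\in C}k_t\Big).$$

*Step 3: summation.* There are $\binom mj\le(n)_j/j!$ choices of $I$. For each $t\in I$, there are $\binom q{k_t}$ choices of the sets containing $t$. Put $y=(1+\frac1{4q})^q-1<0.285$. Summing over these choices, a cycle of length $l$ contributes
$$c_1=q(y-\tfrac14),\qquad c_l=qy^l\quad(l\ge2).$$
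The exponential formula for cycles gives
$$\big\|\mathbb E(Z^\top Z)^{q/2}\big\|\le\Big(\frac\theta2\Big)^q\sum_{j\ge0}\frac1{j!}\sum_{\varpi\in\mathrm{Sym}(j)}\prod_Cc_{|C|}=\Big(\frac\theta2\Big)^q\exp\Big(\sum_{l\ge1}\frac{c_l}l\Big).$$
The exponent equals $q(-\log(1-y)-\frac14)\le q/10$, so the bound is at most $\theta^q$. ∎

**Proof of Lemma 3.5.** We may assume $\|r\|=1$. Let $H_i=\nabla^2f_i(w)$, $G_i=\gamma(H-H_i)$ and $B=A+\tau I$. Assumption 3.1 gives $\sum_iG_i^2\preceq\gamma^2nL^2I$, and $\|G_i\|\le2\gamma L_{\max}$. By (3) and $n\ge14$,
$$0\preceq I-\gamma B\preceq(1-7/n)I.$$

Let $\tilde H_t$ be the average of $\nabla^2f_{\pi_t}$ over the segment from $w_{t-1}$ to $w_t$. Then
$$v_t=(I-\gamma B+G_{\pi_t})v_{t-1}+\chi_t,\qquad \chi_t=\gamma(H_{\pi_t}-\tilde H_t)v_{t-1}.$$
Define $z_0=0$ and $z_t=z_{t-1}+G_{\pi_t}v_{t-1}+\chi_t$. Since $\mathrm{Epoch}(r)=\gamma\sum_{t<n}v_t$, telescoping gives $\xi(r)=v_n-z_n$. Moreover,
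$$\binom{v_t}{z_t}=(M+D_{\pi_t})\binom{v_{t-1}}{z_{t-1}}+\binom{\chi_t}{\chi_t},\qquad M=\begin{pmatrix}I-\gamma B&0\\0&I\end{pmatrix},\quad D_i=\begin{pmatrix}G_i&0\\G_i&0\end{pmatrix}.$$
Both sums of squares in Lemma 3.4 have norm at most $2\gamma^2nL^2$, and $\|D_i\|\le2\sqrt2\gamma L_{\max}$. That lemma therefore applies with $\theta=10^{-3}$. Let $Z$ denote its matrix for $m=n$.

For quadratics, $\chi_t=0$. Hence $\|\xi(r)\|\le e^{-7}+\sqrt2\|Z(r,0)\|$, and part 2 follows from $\|\mathbb EZ^\top Z\|\le\theta^2$.

For part 1, Markov's inequality for $\mathrm{tr}(Z^\top Z)^{q/2}$ gives $\Pr(\|Z\|>c\theta)\le2d\,c^{-q}$. The same bound holds for each of the at most $n^2$ windows of consecutive positions, since a window is distributed like a prefix. Use $c=e$ for the full product and $c=en$ for the windows. Outside probability $4de^{-q}$, we obtain $\|Z\|\le e\theta$, and every window product has norm at most $1+en\theta\le n$. This event does not involve $r$.

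On this event we show by induction that $\|v_t\|\le2n$. If the bound holds before time $t$, then $\|w_j-w\|\le2n^2\eta$ and $\|\chi_j\|\le4\gamma\bar\rho\eta n^3$ for $j\le t$. The total contribution of the $\chi_j$ to $(v_t,z_t)$ is then at most
$$4\sqrt2\,\gamma\bar\rho\eta n^5\le10^{-9},$$
by (3). Hence $\|v_t\|\le n+10^{-9}\le2n$. Finally,
$$\|\xi(r)\|\le e^{-7}+\sqrt2\,(e\theta+10^{-9})\le1/100.\qquad∎$$

**Proof of Lemma 3.6.** Strong convexity gives $\frac{a^2\lambda}2\|x_0-x_*\|^2\le Q(x_0)$, which proves the bound on $E_0$.

For the recursion, rescale and translate so that $\lambda=1$ and $x_*=0$. Drop the index $k$, and mark index $k+1$ by a plus. Put $z=u+ax$, $G=(1+a)\nabla Q(x^+)$ and $\zeta'=(1+a)\zeta_{k+1}$. Then
$$s=u^+-e,\qquad u^+-u=-au^+-G-\zeta',\qquad z^+-z=-G-\zeta'-ae.$$
Convexity and expansion of the squares give
$$\begin{aligned}
2(1+a)\big(Q(x^+)-Q(x)\big)&\le2\langle G,u^+\rangle-2\langle G,e\rangle,\\
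\tfrac12\|u^+\|^2-\tfrac12\|u\|^2&\le-a\|u^+\|^2-\langle G+\zeta',u^+\rangle,\\
\tfrac12\|z^+\|^2-\tfrac12\|z\|^2&\le-\langle G,u^++ax^+\rangle-\langle z^++G,\zeta'+ae\rangle-\tfrac12\|G\|^2.
\end{aligned}$$
Strong convexity yields $\langle G,x^+\rangle\ge(1+a)Q(x^+)+\frac{a^2}2\|x^+\|^2$. Therefore $E^+\le2(\|u^+\|^2+\langle G,x^+\rangle)$.

Add the three inequalities, and use $\|u^+\|+\|z^+\|\le2\sqrt{E^+}$ and $\|z^+\|\le\sqrt{2E^+}$:
$$E^+-E\le-\frac a2E^+-\frac12\|G\|^2+\|G\|\big(3\|e\|+\|\zeta'\|\big)+\sqrt{E^+}\big(2\|\zeta'\|+\sqrt2a\|e\|\big).$$
The third term on the right is at most $\frac14\|G\|^2+18\|e\|^2+2\|\zeta'\|^2$. The fourth is at most $\frac a4E^++8\|\zeta'\|^2/a+4\|e\|^2$. The claim follows because $\|G\|\ge\|\nabla Q(x^+)\|$ and $\|\zeta'\|\le2\|\zeta_{k+1}\|$. ∎

**Proof of Lemma 3.7.** Let $g_k=Ax_k-b$ and $\zeta_k=\tilde g_k-g_k$, with $g_{-1}=g_0$ and $e_{-1}=0$. Algorithm 2 has the form of Lemma 3.6 with $\lambda=\tau$. Since $As_{k-1}=g_k-g_{k-1}$,
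$$e_k=\beta\tau u_k-g_k-(A+\tau I)s_k-\zeta_{k+1}=\xi(r_k)+(1+\beta)\zeta_k-\beta\zeta_{k-1}-\zeta_{k+1}.$$
Also $r_k=\beta e_{k-1}-(1+\beta)\tilde g_k+\beta\tilde g_{k-1}$. Lemma 3.5 therefore gives
$$\|e_k\|^2\le8\cdot10^{-4}\big(4\|g_k\|^2+\|g_{k-1}\|^2+\|e_{k-1}\|^2\big)+33\zeta^2.$$
On good permutations this holds pathwise. In the RR case it holds in expectation, because the $k$-th permutation is independent of $r_k$; the rest of the proof is then read in expectation.

Put $\omega=1+a/4\le5/4$, $S_e=\sum_{k<K}\omega^k\|e_k\|^2$ and $S_g=\sum_{k<K}\omega^k\|g_{k+1}\|^2$. Summing with the weights $\omega^k$ gives
$$S_e\le8\cdot10^{-4}\big(7\|b\|^2+7S_g+\tfrac54S_e\big)+33\zeta^2\sum_{k<K}\omega^k.$$
Hence $S_e\le0.006(\|b\|^2+S_g)+34\zeta^2\sum_{k<K}\omega^k$.

Summing Lemma 3.6 with the same weights gives
$$\omega^KE_K+\frac{S_g}{4\tau}\le5Q(0)+\frac{22S_e}\tau+\frac{40\zeta^2}{a\tau}\sum_{k<K}\omega^k.$$
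Since $22\cdot0.006<1/4$, the term $S_g$ is absorbed on the left. Using $\sum_{k<K}\omega^k\le4\omega^K/a$ and $a^2\tau=\bar\mu$, we conclude that
$$2Q(x_K)\le E_K\le\omega^{-K}\Big(5Q(0)+\frac{\|b\|^2}\tau\Big)+\frac{3200\,\zeta^2}{\bar\mu}.\qquad∎$$

## References

1. N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. STOC, 2017.
2. N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. J. Mach. Learn. Res., 2017.
3. W. Albar, M. Junge, M. Zhao. Noncommutative versions of the arithmetic-geometric mean inequality. arXiv preprint, 2017.
4. Z. Allen-Zhu. Katyusha X: Simple momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.
5. Z. Allen-Zhu, Y. Li. Neon2: Finding local minima via first-order oracles. NeurIPS, 2018.
6. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
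7. A. Beznosikov, M. Takáč. Random-reshuffled SARAH does not need full gradient computations. Optim. Lett., 2024.
8. A. Buchholz. Operator Khintchine inequality in non-commutative probability. Math. Ann., 2001.
9. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim., 2018.
10. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
11. D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli, A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. ICML, 2016.
12. D. Huang, J. Niles-Weed, J. Tropp, R. Ward. Matrix concentration for products. Found. Comput. Math., 2022.
13. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
14. H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
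15. Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.
16. G. Malinovsky, A. Sailanbayev, P. Richtárik. Random reshuffling with variance reduction: New analysis and better rates. UAI, 2023.
17. D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov, A. Beznosikov. Variance reduction methods do not need to compute full gradients: Improved efficiency through shuffling. arXiv:2502.14648, 2025.
18. R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.
19. Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
20. D. T. Nguyen, T. H. Tran, L. M. Nguyen. Adjusted Shuffling SARAH: Advancing complexity analysis via dynamic gradient weighting. arXiv:2506.12444, 2025.
21. L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
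22. Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
23. G. Pisier. An inequality for $p$-orthogonal sums in non-commutative $L_p$. Illinois J. Math., 2000.
24. M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. J. Comput. Syst. Sci., 1999.
25. O. Shamir. Without-replacement sampling for stochastic gradient methods. NeurIPS, 2016.
26. D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.
27. Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.
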